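# Which Graphical Models Admit Tight Upper and Lower Bounds on the Likelihood

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the likelihood of a graphical model cannot be computed, it can still be bounded from above and below by cutting the model into small pieces. We show, assuming the Gap Exponential Time Hypothesis, that where cutting fails to give arbitrarily tight bounds, every polynomial-time method fails. For an arbitrary family of graphs, the gap per variable can be made arbitrarily small if and only if deleting an arbitrarily small fraction of the vertices leaves components of bounded size. As in the classical results on treewidth, the domain sizes are part of the input. It follows that on a subgraph-closed family of bounded degree, Max-2-CSP has a polynomial-time approximation scheme exactly when the family is hyperfinite. We also determine, on every graph and up to a constant factor, the best attainable ratio between upper and lower bounds on the log-likelihood. The proofs use percolation to place a hard instance on a prescribed graph so that it survives the loss of a constant fraction of the edges.

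**Key words:** algorithms, graphical models, hardness of approximation, likelihood bounds, percolation.

## 1. INTRODUCTION

NEIGHBORING SITES IN A GENOME do not evolve independently. Models that account for this, such as the phylogenetic HMM of Siepel and Haussler (2003), have graphs of large treewidth, and exact likelihood computation becomes infeasible for them. Jojic et al. (2004) therefore bounded the likelihood from below by variational methods.

Wexler and Geiger (2008) added upper bounds, so that the error of an approximation can be certified. They cut the alignment every $k$ sites and obtained a narrow interval, at a cost that grows with $k$. On models of genetic linkage their bounds were much looser, and, like Xing et al. (2004), they called for better ways of choosing the approximating distribution. This raises a basic question. For which graph structures can upper and lower bounds be brought arbitrarily close in polynomial time, by any method at all?

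In this paper, we answer the question under a standard complexity assumption. Such bounds exist exactly for the families of graphs that fall into pieces of bounded size once a small fraction of the variables is removed (Theorem 3). The family is arbitrary, and the method need not be variational. In particular, every family of cubic graphs of unbounded girth is hard, although these graphs look locally like trees. For bounded degree, the result answers the question of Romero et al. (2023) on whether their sufficient condition for approximation schemes is necessary. We also show that on every graph, the ratio obtained by splitting the edges into forests is optimal up to a constant factor (Theorem 2).

The difficulty is that the graph is prescribed. Known embeddings of hard problems into a prescribed graph send information along long paths, and an approximate solution can afford to break all of these paths. We instead store each clause of a Boolean formula on a sparse random set of vertices. This set percolates inside whichever part of the graph the solution leaves intact. A counting argument shows that its large clusters are locally unique, and a truth assignment can then be read from them.

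Section 2 defines the problem and reviews earlier work. Section 3 proves the main results, and Section 4 treats the graph of the phylogenetic HMM. We close with the limitations of the results. The appendix gives an exact and unconditional counterpart for linear programming bounds on the probability of the most probable explanation (MPE).

## 2. PRELIMINARIES

We define tight bounds (Section 2.1), summarize what is known about them (Section 2.2), and state the complexity assumption (Section 2.3).

### 2.1. Graphical models and likelihood bounds

A *model* on a graph $G$ with $n$ vertices has a variable $h_v$ for each vertex $v$, taking at most $q$ values, where $q\ge2$. It has positive potentials $\Psi_i$, each given as a table of rational numbers indexed by the variables of a clique of $G$. Write

$$Z=\sum_h\prod_i\Psi_i(h),\qquad Z^*=\max_h\prod_i\Psi_i(h). \tag{1}$$

For a Bayesian network with evidence $y$, the sum $Z$ is the likelihood $P(Y=y)$ and $Z^*$ is the MPE probability. Conversely, every model has this form up to a known factor: use uniform priors and one observed binary child per potential.

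A *bounding algorithm* outputs numbers $Z^-\le Z\le Z^+$. Its *gap* is $\log Z^+-\log Z^-$. The *strength* of a potential is $\log(\max\Psi_i/\min\Psi_i)$. Let $\beta$ be the maximum, over variables $v$, of the total strength of the non-unary potentials that involve $v$. Replacing every non-unary potential by its minimum or its maximum gives a gap of at most $n\beta/2$, so $n\beta$ is the natural scale of the problem.

A family $\mathcal G$ of graphs *admits tight bounds* if, for every $\varepsilon>0$, some polynomial-time bounding algorithm has gap at most $\varepsilon n\beta$ on all models on graphs of $\mathcal G$. The degree of the polynomial may depend on $\varepsilon$.

An *$(\varepsilon,k)$-separator* is a set of at most $\varepsilon n$ vertices whose removal leaves components of at most $k$ vertices. The family is *weakly hyperfinite* if for every $\varepsilon>0$ there is a $k$ such that all its graphs have an $(\varepsilon,k)$-separator (Nešetřil and Ossona de Mendez, 2012). For bounded degree one may equivalently delete edges, and the family is then called *hyperfinite*.

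A graph is *$d$-degenerate* if it has no nonempty subgraph of minimum degree greater than $d$. Such a graph has at most $dn$ edges. The least such $d$ is its *degeneracy*. We often use the fact that when degrees are at most $\Delta$, with $\Delta\ge2$, a ball of radius $r$ has at most $2\Delta^r$ vertices.

### 2.2. Known algorithms and hardness results

For exact computation, bounded treewidth marks the boundary of tractability (Grohe, 2007; Chandrasekaran et al., 2008; Marx, 2010; Kwisthout et al., 2010). Approximation reaches further. Cutting gives approximation schemes on planar graphs (Lipton and Tarjan, 1980; Baker, 1994), and Jung and Shah (2007) applied it to $\log Z$. Romero et al. (2023) gave a general sufficient condition for maximum constraint satisfaction, which covers the subgraph-closed hyperfinite families, and raised the question of a converse.

The negative results known to us are of two kinds. Some concern restricted classes of approximating distributions (Jain et al., 2018; Le, 2026). Others apply to all algorithms, but on dense graphs or on graphs built by the reduction (Guruswami et al., 2024). The closest is that of Dinur and Manurangsi (2018). Under the assumption below, they showed that binary constraints on $n$ variables cannot be approximated within a ratio $n^{1-o(1)}$ in time $f(n)q^{O(1)}$. Every ratio $o(n)$ was excluded by Manurangsi et al. (2021), under a strong form of the planted clique hypothesis.

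From Dinur and Manurangsi we take the idea of giving each vertex a random part of a formula and testing agreement along edges. Our choice of the parts on sparse graphs, and our analysis, are different.

### 2.3. Constraint networks and the complexity assumption

Algorithms may be randomized with bounded error. We call the variables of a Boolean formula *bits*.

**Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). *There are constants $\xi,\gamma\in(0,1)$ and $B$ with the following property. For 3-CNF formulas with $N$ clauses, in which each bit occurs in at most $B$ clauses, no algorithm with running time $O(2^{\xi N})$ distinguishes satisfiable formulas from those in which every assignment violates more than $\gamma N$ clauses.*

The bound on occurrences follows from the usual formulation by the degree reduction of Papadimitriou and Yannakakis (1991).

A *constraint network* on a graph gives each vertex a domain of at most $q$ values and each edge a set of allowed pairs. Max-2-CSP is the problem of satisfying as many edges as possible. In our reductions the graph is fixed and $q$ grows, so constants hidden in $O(q^c)$ may depend on the graph.

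Likelihood bounds can decide questions about such networks. Take a network on a subgraph of $G$ of maximum degree at most $\Delta$, and fix $s>0$ and an integer $t\ge2n/s$. Let the potential of an edge be $1$ on allowed pairs and $q^{-t}$ on the others, so that $\beta\le\Delta t\log q$. Vertices outside the subgraph get a single value. Then

$$\begin{aligned} &Z\ge Z^*\ge1 &&\text{if the network is satisfiable,}\\ &Z^*\le Z\le q^{\,n-ts}\le q^{-ts/2} &&\text{if every assignment violates at least } s \text{ edges.}\end{aligned} \tag{2}$$

Bounds with gap at most $\varepsilon n\beta$ distinguish these cases whenever

$$\varepsilon<\frac{s}{2\Delta n}. \tag{3}$$

The model has size $O(q^2\log q)$. A polynomial-time algorithm therefore runs on it in time $O(q^c)$, with $c$ independent of $G$.

## 3. THE LIMITS OF UPPER AND LOWER BOUNDS

Call a graph $\Gamma$ *$(c,d)$-hard* if no algorithm with running time $O(q^c)$ distinguishes the following two kinds of networks on $\Gamma$:

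- networks that are satisfiable;
- networks in which, under every assignment, the satisfied edges form a $d$-degenerate graph.

### 3.1. Hard networks on a prescribed graph

We prove in Theorem 1 that large classes of graphs are hard. Fix integers $R\ge0$ and $M\ge1$. For a graph $H$ and a vertex set $U$, let $H[U]$ be the subgraph of $H$ induced on $U\cap V(H)$. A component of $H[U]$ is *large* if it has at least $M$ vertices. It is *near* $v$ if its distance from $v$ in $H$ is at most $R+1$.

The first lemma says that after a few random balls are added, most vertices have only one large component near them. It combines sprinkling (Ajtai et al., 1982) with the sampling argument of Karger et al. (1995).

**Lemma 1.** *Fix a finite graph $H$ and a set $U$. Make each vertex of $H$ a center independently with probability $\sigma$. Let $U'$ contain $U$ and all vertices within distance $R$ of a center. Call $v$ split if two large components of $H[U]$ near $v$ lie in different components of $H[U']$. Then the expected number of split vertices is at most $|V(H)|/(\sigma M)$.*

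**Proof.** Let $C_1,\dots,C_m$ be the large components of $H[U]$, so $m\le|V(H)|/M$. Start with $T=U$ and reveal the vertices one at a time. When a vertex turns out to be a center, add its ball of radius $R$ to $T$.

Call $v$ *active* if, just before it is revealed, two of the $C_j$ near $v$ lie in different components of $H[T]$. Since $T\subseteq U'$ throughout, every split vertex is active.

The number of components of $H[T]$ that contain some $C_j$ starts at $m$ and never increases. It drops whenever an active vertex is a center, because the added ball is connected and meets, or is adjacent to, every $C_j$ near that vertex. Hence at most $m$ active vertices are centers. Whether a vertex is active is determined before it is revealed, so $\sigma\,\mathbb E[\text{number of active vertices}]\le m$. ■

From now on put $\eta=\gamma/5$, and for $c\ge2$ put $p=1/\lceil8c/\xi\rceil$.

**Lemma 2.** *Assume Gap-ETH. Suppose that every ball of radius $R$ in $\Gamma$ has at most $b$ vertices, and let $M=\lceil b/(p\eta)\rceil$. Suppose that a random vertex set $A$, with rational probabilities, has these properties:*

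*(i) Each vertex belongs to $A$ with probability at most $p$.*

*(ii) For every subgraph $H$ of minimum degree greater than $d$ and every vertex $v$ of $H$, with probability at least $1-\eta$ some large component of $H[A]$ is near $v$.*

*Then $\Gamma$ is $(c,d)$-hard.*

**Proof.** Take a formula as in Gap-ETH. It has at most $3N$ bits. For each clause $j$, draw an independent copy $A_j$ of $A$. For each bit $i$, independently choose centers in $\Gamma$, each with probability $\sigma=p/b$, and let $S_i$ be the union of their balls of radius $R$. Define

$$U_i=\bigcup_{j\text{ containing }i}A_j,\qquad U_i'=U_i\cup S_i .$$

A vertex *holds* bit $i$ if it lies in $U'_i$. Its domain consists of all truth assignments to the bits it holds. An edge is satisfied if its endpoints agree on their common bits and each endpoint satisfies every clause all of whose bits it holds. If the formula is satisfiable, so is this network.

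The number of bits held by a vertex $v$ is at most $3|\{j:v\in A_j\}|+|\{i:v\in S_i\}|$. This quantity has mean at most $6pN$ and variance $O(N)$. Since $\Gamma$ is fixed, with probability $1-O(1/N)$ all domains have size at most $q=2^{\lceil7pN\rceil}$. The reduction gives up otherwise.

Now fix a subgraph $H$ of minimum degree greater than $d$. Call clause $j$ *bad at $v$* if either of the following occurs:

- no large component of $H[A_j]$ is near $v$;
- for some bit $i$ of the clause, $v$ is split with respect to $U_i$ and $U'_i$.

Let $X_j$ be the fraction of vertices of $H$ at which $j$ is bad. The centers for bit $i$ are independent of $U_i$, and balls of $H$ are contained in balls of $\Gamma$. Thus (ii) and Lemma 1 give

$$\mathbb E X_j\le\eta+\frac{3}{\sigma M}\le4\eta .$$

Each bit occurs in at most $B$ clauses, so $X_j$ is independent of all but a bounded number of the other $X_{j'}$. By Chebyshev's inequality,

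$$\sum_jX_j\le5\eta N=\gamma N \tag{4}$$

with probability $1-O(1/N)$. The number of subgraphs of $\Gamma$ does not depend on $N$. Hence, with probability $1-O(1/N)$, Eq. 4 holds for all such $H$ at once.

Assume this event, and suppose that some assignment satisfies every edge of such an $H$. By Eq. 4, there is a vertex $v$ of $H$ at which at most $\gamma N$ clauses are bad. The value of bit $i$ is constant on each component of $H[U'_i]$. If $H[U_i]$ has a large component near $v$, and $v$ is not split for $i$, then all its large components near $v$ carry the same value. Give this value to $i$. Set the remaining bits arbitrarily.

Let $j$ be a clause that is not bad at $v$, and choose a vertex $u$ in a large component of $H[A_j]$ near $v$. For each bit $i$ of $j$, this component lies inside a large component of $H[U_i]$ near $v$. The value given to $i$ is therefore the value held by $u$. The vertex $u$ holds all bits of $j$ and lies on a satisfied edge, so these values satisfy $j$. We have found a truth assignment that violates at most $\gamma N$ clauses.

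Consequently, if no such truth assignment exists, the satisfied edges always form a $d$-degenerate graph. An $O(q^c)$ algorithm for the network problem would then decide the formula in time $2^{7\xi N/8}N^{O(1)}$, contradicting Gap-ETH. ■

It remains to find the random set $A$. When $d$ is large, independent vertices suffice. When $d$ is fixed and $p$ is small they do not percolate, and we use large balls instead.

**Theorem 1 (hardness on a prescribed graph).** *Assume Gap-ETH.*

*(a) For every $c\ge2$ there is an integer $d=O(c^2)$ such that every graph is $(c,d)$-hard.*

*(b) Let $D\ge2$ and $d>\sqrt D$ be integers. For every $c\ge2$ there is a $g$ such that every graph of maximum degree at most $D$ and girth greater than $g$ is $(c,d)$-hard.*

**Proof.** (a) Take $R=0$, $b=1$, $m=\lceil2M/p\rceil$ and $d=2m$. Then $d=O(c^2)$. Put each vertex in $A$ independently with probability $p$.

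To check (ii), examine up to $m$ neighbors of $v$ in $H$, stopping at the first one, $u$, that lies in $A$. None is found with probability at most $e^{-pm}\le1/M$. Otherwise $u$ has at least $m$ unexamined neighbors in $H$. By Chebyshev's inequality, fewer than $M$ of them lie in $A$ with probability at most $4/(pm)\le2/M$. So $u$ exists and lies in a large component, except with probability at most $3/M\le3p\eta\le\eta$. Lemma 2 applies.

(b) Since $d^2>D$, we can choose $r\ge1$ such that $\lambda=p/(2D^r)$ and $m=d^{2r}$ satisfy

$$e^{-\lambda m/2}\le\eta .$$

Mark each vertex independently with probability $\lambda$, and let $A$ be the union of the balls of radius $r$ in $\Gamma$ around the marked vertices. Then (i) holds. Take $R=2r$ and $b=2D^{2r}$, which determines $M$, and put $g=4rM$.

Let $H$ have minimum degree greater than $d$, and let $v$ be a vertex of $H$. By the girth condition, $H$ contains a complete $d$-ary tree of depth $2rM$ rooted at $v$. A *chain of length $t$* below a tree vertex $u_0$ is a sequence of marked vertices $u_1,\dots,u_t$, each a descendant of the preceding one, $2r$ levels below it. Let $s_t$ be the probability that such a chain exists below a vertex that has at least $2rt$ levels beneath it. Disjoint subtrees are marked independently, so $s_0=1$ and

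$$s_{t+1}=1-(1-\lambda s_t)^m\ge1-e^{-\lambda ms_t}.$$

As $\eta<1/2$, induction gives $s_t\ge1-\eta$ for all $t\le M$.

Consider a chain of length $M$ below $v$. Consecutive members are joined by a path of length $2r$ in $H$, which is covered by their two balls. The chain therefore lies in one large component of $H[A]$, within distance $2r$ of $v$. This proves (ii), and Lemma 2 applies. ■

### 3.2. The best ratio between the bounds

Consider pairwise models whose potentials are all at least $1$, so that $\log Z\ge0$. Cosson and Shah (2021) analyzed the relative error of tree-based bounds in this setting. A graph of degeneracy $\kappa$ is an edge-disjoint union of $\kappa$ forests: order the vertices so that each has at most $\kappa$ later neighbors, and put its edges to these neighbors in different forests. Let $Z_j$ be the sum in Eq. 1 with only the potentials of forest $j$, the unary potentials being assigned to the first forest. Then

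$$\max_jZ_j\le Z\le\prod_jZ_j. \tag{5}$$

No polynomial-time algorithm improves on these bounds by more than a constant factor.

**Theorem 2 (optimal ratio).** *For pairwise models with potentials at least $1$ on a graph of degeneracy $\kappa\ge1$, bounds with $\log Z^+\le\kappa\log Z^-$ can be computed in polynomial time. Assuming Gap-ETH, for every polynomial-time bounding algorithm there is a constant $C$ such that on no graph of degeneracy $\kappa\ge1$ does it guarantee $\log Z^+\le(\kappa/C)\log Z^-$.*

**Proof.** The first statement follows from Eq. 5. For the second, suppose that on each fixed graph the algorithm takes time $O(q^c)$ for tables with entries in $\{1,q\}$, where $c\ge3$. Take $d$ from Theorem 1(a), and put $C=2d+3$.

Given a graph of degeneracy $\kappa$, choose a subgraph $\Gamma$ of minimum degree $\kappa$, with $n'$ vertices. Turn a network on $\Gamma$ into a model with potential $q$ on allowed pairs and $1$ on the others, giving all other variables a single value. If the network is satisfiable, then $\log Z\ge\frac12\kappa n'\log q$. If the satisfied edges are always $d$-degenerate, then $\log Z\le(d+1)n'\log q$. The stated guarantee would distinguish these cases. ■

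For the complete graph, Theorem 1(a) also shows that Gap-ETH alone excludes every ratio $o(n)$ for Max-2-CSP in time $f(n)q^{O(1)}$.

### 3.3. Arbitrarily tight bounds

Both directions of the main theorem use the following greedy decomposition.

**Lemma 3.** *Fix positive integers $\Delta,k$ and a number $\varphi>0$. In any graph $G$ one can find, in polynomial time, disjoint vertex sets $X_0,X_1,W$ such that:*

*(i) removing all three sets leaves components of at most $k$ vertices;*

*(ii) $X_0$ is the set of vertices of degree $\Delta$ in a subgraph $G_0$ of maximum degree at most $\Delta$;*

*(iii) $|X_1|\le\varphi n$;*

*(iv) $G[W]$ has maximum degree at most $\Delta$, and every nonempty $S\subseteq W$ with $|S|\le k$ has more than $\varphi|S|$ neighbors in $W\setminus S$.*

**Proof.** Let $G_0$ be an edge-maximal spanning subgraph of maximum degree at most $\Delta$. It contains every edge of $G-X_0$, so $G-X_0$ also has maximum degree at most $\Delta$.

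Start with $W=V(G)\setminus X_0$. While some set $S$ violates (iv), remove $S$ from $W$ and move its neighbors from $W$ to $X_1$. The removed sets $S$ are disjoint, have at most $k$ vertices each, and have no edges between them. This gives (i) and (iii). ■

The graph $G[W]$ may have many short cycles and small degrees, so Theorem 1(b) does not apply to it directly. We find a suitable graph whose edges are short paths of $G[W]$. Statements of this kind are due to Gaboriau and Lyons (2009) and Kun (2013). We prove the version needed here, in which the path length does not depend on the girth.

**Lemma 4.** *For $\Delta\ge2$ and $0<\varphi<1$ there is an $L$ with the following property. Let $g\ge3$, and let $G[W]$ satisfy Lemma 3(iv) with $k\ge2\Delta^{gL}$. Then there is a graph $\Gamma$ on $W$ with maximum degree at most $2^{14}$, girth greater than $g$, and at least $2^9|W|$ edges, each joining vertices at distance at most $L$ in $G[W]$.*

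**Proof.** Put $\rho=1-\varphi^2/(4\Delta^2)$ and $a=2^{11}$, and choose $L$ with $a\rho^L\le1/2$. Let $\Lambda$ be the Laplacian of $G[W]$, and let $K=I-\Lambda/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite.

We first run the usual Cheeger argument. Let $f$ be supported on at most $k$ vertices. Applying (iv) to the level sets of $f^2$, and then the Cauchy–Schwarz inequality, gives

$$\varphi\|f\|^2\le\sum_{uv\in E(G[W])}|f(u)^2-f(v)^2|\le\sqrt{f^{\top}\Lambda f}\,\sqrt{2\Delta}\,\|f\|.$$

Thus $f^\top Kf\le\rho\|f\|^2$, and every principal submatrix of $K$ of order at most $k$ has norm at most $\rho$. Walks of length $t\le gL$ from a given vertex stay in a ball with at most $k$ vertices. Hence

$$K^t(u,v)\le\rho^t\qquad(t\le gL). \tag{6}$$

Join each pair of distinct vertices $u,v$ independently with probability $aK^L(u,v)\le1/2$. Only pairs at distance at most $L$ can be joined. By Eq. 6, the expected number of edges is at least $(a/2-1/4)|W|$. The expected number of cycles of length $j$, for $3\le j\le g$, is at most $a^j\operatorname{tr}K^{jL}\le2^{-j}|W|$.

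Delete every edge that has an endpoint of degree greater than $8a=2^{14}$. Expected degrees are at most $a$, so by Markov's inequality an edge that is present is deleted with probability at most $1/4$. Then delete one edge from each remaining cycle of length at most $g$. The expected number of edges left is at least

$$\tfrac34\left(\tfrac a2-\tfrac14\right)|W|-\tfrac14|W|\ge2^9|W|,$$

so some outcome is as required. ■

We can now prove the main result.

**Theorem 3 (dichotomy).** *Assume Gap-ETH. A family of graphs admits tight bounds if and only if it is weakly hyperfinite. The same holds for bounds on $Z^*$. The "if" direction is unconditional, and the "only if" direction holds already for pairwise models.*

**Proof.** Suppose first that $\mathcal G$ is weakly hyperfinite, and let $0<\varepsilon<1$. Choose $k_1$ so that every graph in $\mathcal G$ has an $(\varepsilon,k_1)$-separator $Y$, and put $\Delta=2k_1$. Choose $k$ so that every graph has an $(\varepsilon^2/(2\Delta),k)$-separator $Y'$. Apply Lemma 3 with $\varphi=\varepsilon$.

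A vertex of $X_0\setminus Y$ has fewer than $k_1$ neighbors outside $Y$, so at least $\Delta/2$ of its edges in $G_0$ lead to $Y$. The set $Y$ meets at most $\Delta|Y|$ edges of $G_0$. Hence $|X_0|\le3|Y|\le3\varepsilon n$.

Summing (iv) over the components of $G[W]-Y'$ gives $\varepsilon|W\setminus Y'|\le\Delta|Y'|$, so $|W|\le\varepsilon n$. The set $X=X_0\cup X_1\cup W$ therefore has at most $5\varepsilon n$ vertices.

Replace every non-unary potential that involves $X$ by its minimum, to obtain $Z^-$, or by its maximum, to obtain $Z^+$. The gap is at most $5\varepsilon n\beta$. Both numbers can be computed by enumeration on components of at most $k$ variables. The same procedure bounds $Z^*$.

Now suppose that $\mathcal G$ is not weakly hyperfinite. Then there is a $\delta\in(0,1)$ such that, for every $k$, some graph of $\mathcal G$ has no $(\delta,k)$-separator. We prove the following claim.

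> There is an $\alpha>0$ such that for every $c\ge2$ there are an integer $\Delta$, a graph $G\in\mathcal G$ with $n$ vertices, and a subgraph of $G$ of maximum degree at most $\Delta$, on which no $O(q^c)$ algorithm distinguishes satisfiable networks from those in which every assignment violates at least $\alpha\Delta n$ edges.

By Eqs. 2 and 3, the claim excludes a polynomial-time algorithm for any $\varepsilon<\alpha/2$.

*Case 1: for arbitrarily large $\Delta$, some $G\in\mathcal G$ has a subgraph of maximum degree at most $\Delta$ with at least $\delta\Delta n/6$ edges.* Given $c$, take $d$ from Theorem 1(a), and choose such a subgraph with $\Delta\ge12d/\delta$. A $d$-degenerate set of satisfied edges has size at most $dn\le\delta\Delta n/12$. The claim holds with $\alpha=\delta/12$.

*Case 2: there is a $\Delta\ge2$ for which no $G\in\mathcal G$ has such a subgraph.* Put $\varphi=\delta/3$, take $L$ from Lemma 4, and let $C=2^{15}\Delta^L$. None of these numbers depends on $c$.

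Given $c$, take $g\ge3$ from Theorem 1(b) with $D=2^{14}$, $d=2^8$ and exponent $c(C+1)+1$. Put $k=2\Delta^{gL}$, choose $G\in\mathcal G$ with no $(\delta,k)$-separator, and apply Lemma 3. The graph $G_0$ has at least $\Delta|X_0|/2$ edges, so $|X_0|<\delta n/3$. Also $|X_1|\le\delta n/3$. By (i), it follows that $|W|>\delta n/3$.

Let $\Gamma$ be given by Lemma 4. When the satisfied edges of a network on $\Gamma$ are $2^8$-degenerate, at least $2^8|W|$ edges are violated.

We transfer networks from $\Gamma$ to $G[W]$. For each edge $uv$ of $\Gamma$, fix a path of length at most $L$ from $u$ to $v$ in $G[W]$. A path through a given vertex starts within distance $L$ of it, so each vertex, and hence each edge, lies on at most $C$ paths.

Each vertex keeps its own value. For each path on which it is an inner vertex, it also stores a copy of the value at the start of that path. Each edge of a path other than the last checks that the value is copied correctly, and the last edge checks the constraint of $uv$. An edge of $G[W]$ is satisfied when all its checks pass.

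The new domains have size at most $q^{C+1}$, and satisfiable networks remain satisfiable. A violated edge of $\Gamma$ forces a violated edge on its path. In the negative case, every assignment therefore violates at least $|W|/C\ge\delta n/(3C)$ edges of $G[W]$. An algorithm of exponent $c$ on $G[W]$ would contradict Theorem 1(b) on $\Gamma$. The claim holds with $\alpha=\delta/(3C\Delta)$. ■

Each algorithm is refuted on a single graph of the family. The theorem therefore needs no computability assumption on $\mathcal G$, and it survives unlimited preprocessing of the graph.

**Corollary 1.** *Assume Gap-ETH. On a subgraph-closed family of graphs of bounded degree, Max-2-CSP has a polynomial-time approximation scheme if and only if the family is hyperfinite.*

**Proof.** The scheme for hyperfinite families is due to Romero et al. (2023). For any other family, the networks in the claim have at most $\Delta n/2$ edges, so no approximation ratio better than $1-2\alpha$ is attainable in polynomial time. ■

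## 4. BOUNDS FOR PHYLOGENETIC HMM MODELS

The phylogenetic HMM has a hidden variable for each of $m$ ancestral species and each of $\ell$ sites, so $n=m\ell$. The ancestral species form a rooted tree in which each vertex has at most two children. The graph of the model contains a copy of this tree for each site and a path through the sites for each species. Each potential involves at most two adjacent sites and two adjacent species.

Replace the potentials that join sites $jk$ and $jk+1$, for $j=1,2,\dots$, by their extreme values. The resulting bounds have gap at most $n\beta/k$, and pruning over $k$-tuples computes them with $nq^{O(k)}$ operations. This is the decomposition used by Wexler and Geiger (2008). On these graphs its trade-off between time and accuracy is optimal, as the standard grid embedding (Marx, 2007) shows.

**Theorem 4 (optimal trade-off).** *Assume Gap-ETH. There is a constant $c_0>0$ such that, for every $k\ge3/c_0$ and every such graph with $m,\ell\ge k$, no algorithm with running time $O(q^{c_0k})$ guarantees a gap of at most $c_0n\beta/k$ for pairwise models with $O(\log q)$-bit entries.*

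**Proof.** Repeatedly detach from the species tree a minimal rooted subtree with at least $k$ vertices. Each has fewer than $2k$ vertices, and fewer than $k$ remain at the end. After trimming, we have at least $m/(3k)$ disjoint subtrees with exactly $k$ vertices. There are also at least $\ell/(2k)$ disjoint intervals of $k$ sites.

Their products form at least $n/(6k^2)$ disjoint blocks of maximum degree at most $5$. Each block has $k$ rows, one path for each species, and $k$ columns, one tree for each site. Let *cross $a$* be the union of row $a$ and column $a$. Crosses are connected and meet pairwise. Each vertex lies in at most two of them, and each edge in exactly one.

Divide the $N\ge k$ clauses of a formula into $k$ groups of size at most $\lceil N/k\rceil$. In every block, let the vertices of cross $a$ hold the bits of group $a$, with edge constraints as in Lemma 2. We may take $q=2^{6\lceil N/k\rceil}$. A satisfiable formula gives a satisfiable network.

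Suppose that fewer than $\gamma k/2$ edges of some block are violated. Its crosses without a violated edge carry consistent assignments to their groups. Together they satisfy all but at most $(\gamma k/2)\lceil N/k\rceil\le\gamma N$ clauses. In the negative case of Gap-ETH, every assignment therefore violates at least $s=\gamma n/(12k)$ edges.

Take $c_0=\min(\gamma/121,\xi/7)$. By Eq. 3, the stated algorithm would decide the formula in time $2^{6\xi N/7}N^{O(1)}$. ■

## 5. DISCUSSION

For tight likelihood bounds, weak hyperfiniteness plays the role that bounded treewidth plays for exact inference. Better approximating distributions can improve the bounds on particular instances. Under Gap-ETH, they cannot enlarge the class of structures on which tight bounds are guaranteed.

Long loops are no remedy. In a cubic graph of girth greater than $k$, a set that leaves components of at most $k$ vertices leaves a forest, so it has more than $n/6$ vertices. Every family of cubic graphs of unbounded girth is therefore hard.

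The results are worst-case statements, and they let the domain size grow. They do not decide the complexity of a model with four nucleotides and one rate matrix, or of a pedigree with Mendelian tables. The hard instances have no zero entries, but for the likelihood their entries differ by a power of $q$. For the MPE probability, rescaling the log-potentials brings all entries arbitrarily close to $1$. The constant $\alpha$ in Theorem 3 is very small, and we have not tried to optimize it.

Two questions remain open. One is whether a similar dichotomy holds for a fixed domain size. The other is the question of Romero et al. (2023) for unbounded degree, with the error measured against the total weight of the constraints instead of $n\beta$. The appendix answers the second for the usual hierarchy of linear programs.

## 6. APPENDIX

### The exact gap of linear programming bounds on the MPE probability

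Consider a pairwise model, now with real entries, and an integer $k\ge2$. The *level-$k$ relaxation* maximizes the sum of the expected log-potentials over families of distributions $\mu_X$, one for each set $X$ of at most $k$ variables, that are consistent under marginalization. Its value is an upper bound on $\log Z^*$. Level 2 is the relaxation of Wainwright et al. (2005).

Treewidth is known to govern when such relaxations are exact (Atserias et al., 2007; Carbonnel et al., 2022). Combining one parity instance for each subgraph determines their worst-case error.

We use the following theorem of Seymour and Thomas (1993). If $H$ has treewidth at least $k$, then one can choose, for each set $X$ of at most $k$ vertices, a component $C(X)$ of $H-X$ such that $C(X')\subseteq C(X)$ whenever $X\subseteq X'$.

**Theorem 5 (exact gap).** *Let $G$ be any graph, with numbers $\beta_e\ge0$ on its edges. Among pairwise models in which the potential of each edge $e$ has strength at most $\beta_e$, the largest excess of the level-$k$ bound over $\log Z^*$ equals*

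$$\min\Big\{\sum_{e\in F}\beta_e:\ F\subseteq E(G),\ G-F\text{ has treewidth less than }k\Big\}. \tag{7}$$

**Proof.** Let $F$ attain the minimum. The distributions $\mu_X$ on the bags of a tree decomposition of $G-F$ are marginals of one joint distribution. This distribution matches the relaxation on all vertices and on all edges outside $F$, and loses at most $\beta_e$ on each $e\in F$. So the excess is at most Eq. 7.

For the converse, take a connected subgraph $H$ of treewidth at least $k$. Prescribe a parity for each of its vertices, so that the parities have odd sum. A value of a vertex is a labeling of its edges in $H$ by bits with the prescribed parity. An edge is satisfied if its endpoints give it the same label. Summing the parities shows that the edges cannot all be satisfied.

To define $\mu_X$, choose uniformly a labeling of $E(H)$ that has the prescribed parity at every vertex outside $C(X)$, and restrict it to the edges at $X$. Such labelings exist, since parities can be corrected along a spanning tree rooted in $C(X)$.

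Let $X\subseteq X'$. Correct the parities along a spanning tree of $C(X)$ rooted in $C(X')$. This turns any labeling admissible for $X$ into one admissible for $X'$, without changing the edges at $X$. The two affine spaces of labelings thus have the same projection to those edges, and so $\mu_X$ is a marginal of $\mu_{X'}$. These distributions satisfy every edge of $H$ with probability one.

Now let a value of a vertex of $G$ be a tuple, with one coordinate for every such $H$ containing it. An edge is satisfied if it is satisfied in every $H$ containing it. Its log-potential is $\beta_e$ in that case and $0$ otherwise. The products over $H$ of the distributions $\mu_{X\cap V(H)}$ are consistent, so the relaxation has value $\sum_e\beta_e$.

Under an actual assignment, the satisfied edges contain no such $H$, and hence form a graph of treewidth less than $k$. The violated edges therefore have total weight at least Eq. 7. ■
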